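\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dB}{d_{\mathrm B}}
\newcommand{\dI}{d_{\mathrm I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}\par\medskip}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\title{Exact Stick-Breaking for Trimmed Poisson-Dirichlet Distributions and Two Cutoffs for their Residual Fractions}
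\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting the $r$ largest terms of a $\PD(\alpha,\theta)$ sequence, $0<\alpha<1$, $\theta\ge0$, and renormalising gives a distribution on the infinite simplex which extends to all real $r>0$. For $\theta=0$ it is the $\PD_\alpha^{(r)}$ distribution of Ipsen and Maller. We find the law of the whole sequence of size-biased residual fractions, and generate it exactly from independent beta variables, almost surely finitely many for each term. We then measure, in total variation, the dependence among the fractions after the $n$th. For fixed $r$, their distances from the matching Pitman--Yor product of beta laws and from the set of all product laws are both $\exp\{-(c_\alpha+o(1))n^{1/(1+\alpha)}\}$, with $c_\alpha$ explicit. When $r\to\infty$ with $\alpha$ and $\theta$ fixed, the two distances fall from 1 to 0 at different places. Independence sets in at $n\sim2^{-\alpha}\Gamma(1-\alpha)r(\log r)^\alpha$, and the beta product law only at $n\sim\Gamma(1-\alpha)r(\log r)^\alpha$.
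\end{abstract}

\section{Introduction}\label{intro}

Much of the usefulness of the Poisson-Dirichlet distributions $\PD(\alpha,\theta)$ comes from their behaviour under size-biased sampling. If the terms are removed in size-biased order, and $U_i$ is the fraction of the current mass that survives the $i$th removal, then the $U_i$ are independent Beta$(\theta+i\alpha,1-\alpha)$ variables. The theory goes back to \citet{K75}, \citet{PPY} and \citet{PY}; we abbreviate the last two to PPY (1992) and PY (1997).

\citet{IM16}, referred to below as IM (2016), defined $\PD_\alpha^{(r)}$ by discarding the $r$ largest jumps of an $\alpha$-stable subordinator before normalising, and linked it to the negative binomial point process of \citet{G84}. Part (i) of their main result, Theorem 2.1, expresses the joint density of the first $n$ size-biased picks and the total mass through a function $g_{r+n}$ specified by its Laplace transform. Part (ii) describes the first $n$ residual fractions by beta variables and a weight which again involves $g_{r+n}$. The fractions must be dependent, by the characterisation in \citet{P96}. The theorem does not say how to generate them, or how strong the dependence is.

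Subsequently \citet{IM17} extended the formulae to real $r>0$ and to general intensity densities. They also wrote $\PD_\alpha^{(r)}$ as a change of measure of $\PD(\alpha,0)$, and built its ranked terms from beta variables, with an infinite series as normaliser. Other series representations are in \citet{CZ23}, limits in the parameters are in \citet{IMS20}, and \citet{VGS26} obtain these laws as stationary states of a thinning dynamics. We know of no earlier estimate of the dependence among the residual fractions.

Here we treat trimmed $\PD(\alpha,\theta)$ for $0<\alpha<1$, $\theta\ge0$ and real $r>0$. The case $\theta>0$ was proposed, but not analysed, in Remark 2.2 of IM (2016). Theorem \ref{stick} gives the joint law of the total mass and all the residual fractions, with no $g_{r+n}$, and an exact construction from finitely many independently broken beta sticks. It contains the density formula of IM (2016).

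Our main result, Theorem \ref{main}, determines how far the fractions after the $n$th are from being independent betas. We find an asymptotic equivalent of their total variation distance from $\bigotimes_{i>n}{\rm Beta}(\theta+(r+i)\alpha,1-\alpha)$, valid whenever $r+n\to\infty$ with $r$ bounded away from 0. For fixed $r$ we identify the stretched exponential rate of decay, and show that no other product law improves on it. For large $r$ we prove that there are two distinct cutoffs. Between them the fractions are asymptotically independent, yet their law is asymptotically singular to the beta product.

\section{Size-Biased Sampling after Trimming}\label{s2}

Fix $0<\alpha<1$ and $\theta\ge0$ throughout. Put $\kappa=\Gamma(1-\alpha)$, let $\Lambda(\rmd x)=\alpha x^{-\alpha-1}\rmd x$ on $(0,\infty)$, and let $\tilde\Lambda$ be its restriction to $(0,1)$. We write $\Gamma_a$ and $B_{a,b}$ for Gamma$(a,1)$ and Beta$(a,b)$ variables, independent unless otherwise indicated. Define
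\begin{equation}\label{chipsi}
\chi(\lambda)=\frac1\kappa\int_\lambda^\infty e^{-x}\Lambda(\rmd x),\qquad
\psi(\lambda)=1+\int(1-e^{-\lambda x})\tilde\Lambda(\rmd x)=\kappa\lambda^\alpha\big(1+\chi(\lambda)\big).
\end{equation}
The last equality holds for $\lambda>0$, because $\int(1-e^{-\lambda x})\Lambda(\rmd x)=\kappa\lambda^\alpha$. The function $\chi$ decreases from $\infty$ to 0, with $\chi(\lambda)\le\lambda^{-\alpha}/\kappa$. The function $\psi$ is concave and increases from 1 to $\infty$, with $\psi'(0)<\infty$. As $\lambda\to\infty$,
\begin{equation}\label{asy}
\psi(\lambda)\sim\kappa\lambda^\alpha,\qquad \psi'(\lambda)\sim\alpha\kappa\lambda^{\alpha-1},\qquad
\chi(\lambda)\sim-\chi'(\lambda)=\frac\alpha\kappa\lambda^{-\alpha-1}e^{-\lambda}.
\end{equation}

Let $\xi$ be a point measure on $(0,\infty)$ whose points have finite sum $T=T(\xi)$. If $T_i$ is the sum left after $i$ size-biased picks, the \emph{residual fractions} are $U_i=T_i/T_{i-1}$, where $T_0=T$. With $U=(U_i)_{i\ge1}$, the normalised picks and their maximum are
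\[
\tilde V_i=(1-U_i)\prod_{j<i}U_j,\qquad M=M(U)=\max_i\tilde V_i .
\]
For $a>-1$ put
\[
\nu_a=\bigotimes_{i\ge1}{\rm Beta}\big((a+i)\alpha,1-\alpha\big).
\]
Write $\Poi(\Pi)$ for the law of a Poisson process with intensity $\Pi$. We use three facts from PPY (1992) and PY (1997, Props.\ 2, 14 and 21).
\begin{itemize}
\item[(F1)] For $a>-1$, the residual fractions of $\PD(\alpha,a\alpha)$ have law $\nu_a$.
\item[(F2)] For $a>-1$, under $\Poi(\Lambda)$ we have $\EE T^{-a\alpha}=\Gamma(1+a)/(\kappa^a\Gamma(1+a\alpha))$. After weighting by $T^{-a\alpha}/\EE T^{-a\alpha}$, the ranked normalised points have law $\PD(\alpha,a\alpha)$.
\item[(F3)] For $\theta>0$, the ranked normalised points of a Poisson process with random intensity $\Gamma_{\theta/\alpha}\,\kappa^{-1}e^{-x}\Lambda(\rmd x)$ have law $\PD(\alpha,\theta)$.
\end{itemize}

\subsection{Trimmed Two-Parameter Poisson-Dirichlet Distributions}

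For $a>0$ and $\lambda\ge0$, let $\PP_{a,\lambda}$ be the law of a Poisson process with random intensity $\Gamma_a e^{-\lambda x}\tilde\Lambda(\rmd x)/\psi(\lambda)$. This is a negative binomial point process, and $\PP_{r,0}$ is the one in IM (2016). We also need the $\sigma$-finite measures
\[
\QQ_a=\int_0^\infty\frac{y^{a-1}}{\Gamma(a)}\Poi(y\Lambda)\,\rmd y\quad(a>0),\qquad
\LL_b=\int_0^\infty\frac{b\,y^{-b-1}}{\Gamma(1-b)}\Poi(y\Lambda)\,\rmd y\quad(0<b<1).
\]
Let $\LL_1$ be the image of $\Lambda$ under $x\mapsto\delta_x$, and let $\nu_{-1}$ stand for the trivial breaking into one piece. For measurable $f$ with values in $[0,\infty]$, set $\Psi(f)=\int(1-e^{-f})\rmd\Lambda$. Integration over $y$ gives
\begin{equation}\label{LF}
\QQ_a\big(e^{-\xi(f)}\big)=\Psi(f)^{-a},\qquad \LL_b\big(1-e^{-\xi(f)}\big)=\Psi(f)^b .
\end{equation}

\begin{proposition}\label{pQ}
Let $a>0$, $0<b\le1$ and $\lambda\ge0$.

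{\rm (i)} The images of $\QQ_a$ and $\LL_b$ under $(T,U)$ are, respectively,
\[
\frac{t^{a\alpha-1}\rmd t}{\kappa^a\Gamma(a\alpha)}\,\nu_a(\rmd u)
\qquad\text{and}\qquad
\frac{\kappa^b\,b\alpha\,t^{-b\alpha-1}\rmd t}{\Gamma(1-b\alpha)}\,\nu_{-b}(\rmd u).
\]

{\rm (ii)} $\PP_{a,\lambda}=\psi(\lambda)^ae^{-\lambda T}\one_{\{TM<1\}}\,\QQ_a$.

{\rm (iii)} Let $G=\Gamma_{a\alpha}$ be independent of $U\sim\nu_a$, put $Z=GM(U)$, and take $\lambda>0$. Then
\begin{equation}\label{FZ}
\PP(Z<\lambda)=\big(1+\chi(\lambda)\big)^{-a}.
\end{equation}
The law $\nu_a^\lambda$ of $U$ given $Z<\lambda$ is the law of the residual fractions under $\PP_{a,\lambda}$.
\end{proposition}

\proofof{Proposition \ref{pQ}}
(i) Multiplying the points of a $\Poi(\Lambda)$ process, with sum $S$, by $y^{1/\alpha}$ gives a $\Poi(y\Lambda)$ process with the same residual fractions. For any $a>-1$, the substitution $t=y^{1/\alpha}S$ turns $y^{a-1}\rmd y$ into $\alpha S^{-a\alpha}t^{a\alpha-1}\rmd t$. Now apply (F1) and (F2), with $a=-b$ for $\LL_b$. The case $b=1$ is immediate.

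(ii) In \eqref{LF}, use the function equal to $f(x)+\lambda x$ on $(0,1)$ and to $\infty$ on $[1,\infty)$. The right side of (ii) then has Laplace functional
\[
\Big(1+\psi(\lambda)^{-1}\int(1-e^{-f(x)})e^{-\lambda x}\tilde\Lambda(\rmd x)\Big)^{-a},
\]
which is that of $\PP_{a,\lambda}$.

(iii) By (i), (ii) and \eqref{chipsi}, the law of $(\lambda T,U)$ under $\PP_{a,\lambda}$ has density $(1+\chi(\lambda))^a\one_{\{Z<\lambda\}}$ relative to that of $(G,U)$. Both claims follow. \halmos

\begin{definition}\label{def}
Take $r>0$ and put $s=r+\theta/\alpha$. If $\theta=0$ let $\tau_0=0$. If $\theta>0$ define $\tau_0$ by $\chi(\tau_0)=\Gamma_r/\Gamma_{\theta/\alpha}$. Given $\tau_0$, let $\BB$ have law $\PP_{s,\tau_0}$. The law of the ranked points of $\BB$, divided by their sum, is denoted by $\PD^{(r)}_{\alpha,\theta}$.
\end{definition}

Thus $\PD^{(r)}_{\alpha,0}=\PD_\alpha^{(r)}$. The next proposition justifies the definition, and shows that size-biased deletion preserves its form.

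\begin{proposition}\label{pdel}
{\rm (i)} If $r\in\N$ and $(V_i)$ has law $\PD(\alpha,\theta)$, then $\sum_{i\ge1}\delta_{V_{r+i}/V_r}$ has the law of $\BB$.

{\rm (ii)} For $r>0$ and $n\in\N$, the points of $\BB$ left after $n$ size-biased picks have law $\EE\,\PP_{s+n,\tau_n}$, where
\begin{equation}\label{tau}
\psi(\tau_n)=\psi(\tau_0)/B_{s,n},\qquad B_{s,n}\text{ independent of }\tau_0 .
\end{equation}
\end{proposition}

\proofof{Proposition \ref{pdel}}
(i) For $\theta=0$ this is Proposition 2.1 of IM (2016). For $\theta>0$ use the process in (F3). Its $r$th largest point $\tau_0$ satisfies $\Gamma_{\theta/\alpha}\chi(\tau_0)=\Gamma_r$. Given these two gamma variables, the smaller points divided by $\tau_0$ are Poisson with intensity
\[
\frac{\Gamma_{\theta/\alpha}}{\kappa\tau_0^\alpha}\,e^{-\tau_0x}\tilde\Lambda(\rmd x)
=\frac{\Gamma_{\theta/\alpha}+\Gamma_r}{\psi(\tau_0)}\,e^{-\tau_0x}\tilde\Lambda(\rmd x).
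\]
The sum $\Gamma_{\theta/\alpha}+\Gamma_r$ is Gamma$(s,1)$ and is independent of the ratio $\chi(\tau_0)$.

(ii) Condition on $\tau_0$ and on the mixing variable $\Gamma_s$, and put $y=\Gamma_s/\psi(\tau_0)$. Give each point $x$ a clock which rings at $\tau_0$ plus an independent exponential time of rate $x$. The points ring in size-biased order. The pairs (point, ringing time) are Poisson with intensity $yxe^{-\lambda x}\tilde\Lambda(\rmd x)\rmd\lambda$ on $\lambda>\tau_0$. So the $n$th ringing time satisfies $y(\psi(\tau_n)-\psi(\tau_0))=\Gamma_n$, with $\Gamma_n$ independent of $(\tau_0,\Gamma_s)$. This is \eqref{tau}, with $B_{s,n}=\Gamma_s/(\Gamma_s+\Gamma_n)$.

By the strong Markov property, the points which have not yet rung are conditionally Poisson with intensity
\[
ye^{-\tau_nx}\tilde\Lambda(\rmd x)=(\Gamma_s+\Gamma_n)e^{-\tau_nx}\tilde\Lambda(\rmd x)/\psi(\tau_n).
\]
Finally, $\Gamma_s+\Gamma_n$ is independent of $(\tau_0,B_{s,n})$, hence of $\tau_n$. \halmos

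\subsection{Beta Sticks and the Distribution of $\PD^{(r)}_{\alpha,\theta}$}\label{ssticks}

By a \emph{$\nu_a$-stick of length $t$} we mean the sequence of pieces $(t\tilde V_i)_{i\ge1}$, where $U\sim\nu_a$. Put $b=s/\lceil s\rceil\in(0,1]$ and $\beta=b\alpha$. A \emph{round} consists of a $\nu_b$-stick of length $A$ and a $\nu_{-b}$-stick of length $D$, where
\[
A=B_{\beta,1-\beta},\qquad D=(1-A)/B_{\beta,1},
\]
and all the beta variables involved are independent. The round is \emph{terminal} if its second stick has a piece of size at least 1. We proceed as follows.
\begin{itemize}
\item[(a)] Run independent rounds until $\lceil s\rceil$ of them have been terminal. Keep all sticks except the second sticks of the terminal rounds. Let $T$ be the total length kept.
\item[(b)] If $\theta>0$, draw $\tau_0$ once, and repeat (a) until a fresh uniform variable falls below $e^{-\tau_0T}$. Keep only the last outcome. If $\theta=0$, omit this step.
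\item[(c)] Repeatedly choose a kept stick with probability proportional to its remaining length, and detach its next piece. Call the pieces $\tilde J_1,\tilde J_2,\dots$.
\end{itemize}

\begin{proposition}\label{pround}
The pieces of the sticks kept in {\rm (a)} form a point process with law $\PP_{s,0}$. A round is terminal with probability $1/(\kappa^b\Gamma(1+\beta))$. This event can be decided from a number of beta variables having finite mean.
\end{proposition}

\proofof{Proposition \ref{pround}}
Take a Poisson process of pairs $(v,\xi)$ with intensity $\rmd v\otimes\LL_b$, $v>0$, and call each $\xi$ a cluster. Let $\Xi_v$ be the superposition of the clusters up to time $v$. By \eqref{LF}, $\EE e^{-\Xi_v(f)}=\exp(-v\Psi(f)^b)$, whence
\begin{equation}\label{pot}
\int_0^\infty\PP(\Xi_v\in\cdot\,)\,\rmd v=\QQ_b .
\end{equation}
(Laplace functionals identify these measures, as both become finite on weighting by $e^{-T}$.) Call a cluster large if it has a point in $[1,\infty)$. Taking $f=\infty\cdot\one_{[1,\infty)}$ in \eqref{LF} shows that large clusters arrive at rate 1. By the compensation formula and \eqref{pot}, the superposition of the clusters strictly before the first large one has law $\one_{\{TM<1\}}\QQ_b=\PP_{b,0}$. The non-large clusters before the $\lceil s\rceil$th large one thus give $\lceil s\rceil$ independent copies of $\PP_{b,0}$. Their superposition has law $\PP_{s,0}$, since the gamma mixing variables add.

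Now let $\sigma=\inf\{v:T(\Xi_v)\ge1\}$. By compensation again, on the event $T(\Xi_{\sigma-})<1$ the joint law of $\Xi_{\sigma-}$ and the cluster arriving at $\sigma$ is
\begin{equation}\label{pass}
\one_{\{T(\xi)<1\le T(\xi)+T(\xi')\}}\,\QQ_b(\rmd\xi)\,\LL_b(\rmd\xi').
\end{equation}
By Proposition \ref{pQ}(i), the two sums have joint density
\[
\frac{t^{\beta-1}\,\beta z^{-\beta-1}}{\Gamma(\beta)\Gamma(1-\beta)},\qquad 0<t<1\le t+z .
\]
This is the density of $(A,D)$; in particular \eqref{pass} has mass 1. The two sequences of residual fractions are independent of the sums and of each other, with laws $\nu_b$ and $\nu_{-b}$. So \eqref{pass} describes one round. Restarting at $\sigma$, and so on, cuts the cluster process into independent rounds. A large cluster has sum at least 1, so it can only be the last cluster of a round, and that round is then terminal. This proves the first claim. By \eqref{pass}, the probability of a terminal round is $\QQ_b(T<1)=1/(\kappa^b\Gamma(1+\beta))$.

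The last claim is trivial if $b=1$. Otherwise, the largest piece of the second stick is known at the first step $K$ at which the remainder is no longer than some earlier piece. For $k>j$, the event $K>k$ forces $\prod_{j<l\le k}U_l>1-U_i$ for every $i\le j$. Since $\PP(1-U_i<x)\le C_ix^{1-\alpha}$, for fixed $j$ we get
\[
\PP(K>k)\le C\prod_{j<l\le k}\EE U_l^{\,j(1-\alpha)}=O\big(k^{-j(1-\alpha)^2/\alpha}\big).
\]
This is summable in $k$ when $j$ is large. \halmos

We can now state our extension of Theorem 2.1 of IM (2016).

\begin{theorem}\label{stick}
Let $0<\alpha<1$, $\theta\ge0$, $r>0$ and $s=r+\theta/\alpha$. Let $T$ and $U$ be the sum and the residual fractions of $\BB$, so that $(\tilde V_i)$ is the size-biased permutation of $\PD^{(r)}_{\alpha,\theta}$.

{\rm (i)} With $w(t)=\EE\big(\psi(\tau_0)^se^{-t\tau_0}\big)$, which equals $1$ when $\theta=0$,
\begin{equation}\label{joint}
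\PP(T\in\rmd t,\ U\in\rmd u)=\frac{w(t)\,t^{s\alpha-1}}{\kappa^s\Gamma(s\alpha)}\,\one_{\{tM(u)<1\}}\,\rmd t\,\nu_s(\rmd u).
\end{equation}

{\rm (ii)} For $n\in\N$, with $\tau_n$ as in \eqref{tau}, the law $\mu_{r,n}$ of $(U_{n+1},U_{n+2},\dots)$ is
\begin{equation}\label{mix}
\mu_{r,n}=\int_0^\infty\nu_{s+n}^\lambda\ \PP(\tau_n\in\rmd\lambda).
\end{equation}

{\rm (iii)} The output $(T,\tilde J_1/T,\tilde J_2/T,\dots)$ of {\rm (a)--(c)} has the law of $(T,\tilde V_1,\tilde V_2,\dots)$. Each finite initial segment is determined by a number of independent beta variables having finite mean.
\end{theorem}

\proofof{Theorem \ref{stick}}
Part (i) follows from Proposition \ref{pQ}(i) and (ii) on averaging over $\tau_0$. Part (ii) combines Propositions \ref{pdel}(ii) and \ref{pQ}(iii).

For (iii), Proposition \ref{pround} shows that, given $\tau_0$, the pieces kept after (b) have law proportional to $e^{-\tau_0T}\PP_{s,0}$. This law is $\PP_{s,\tau_0}$. Condition on $\tau_0$, the uniform variables in (b), and the unordered pieces of every stick. These determine which sticks are kept. By (F1), the orders within the sticks are conditionally independent and size-biased. Hence each step of (c) selects a remaining piece with probability proportional to its size.

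As to the count, $\tau_0$ is a function of one beta variable, and each step of (c) uses at most two new ones. A run of (a) uses a number with finite mean, by Proposition \ref{pround} and Wald's identity. The mean number of runs is $\EE\psi(\tau_0)^s$, which is finite because $\PP(\tau_0>\lambda)=O(\chi(\lambda)^r)$. \halmos

\begin{remark}
(i) The exponential clocks in Proposition \ref{pdel} come from PPY (1992, Sect.\ 4); \citet{J19} uses related latent variables for untrimmed laws. For $\theta=0$, integrating $t$ out of \eqref{joint} gives a form of the change of measure in \citet[Lemma 5.1]{IM17}.

(ii) Cutting a truncated subordinator at successive passage times is an idea used by \citet{DLQ20}. \citet{DZ21} give a related compound geometric representation for ranked $\PD(\alpha,\theta)$ terms when $\theta/\alpha$ is an integer, which corresponds to our case $b=1$. To reach non-integer $s$ we replace jumps by clusters, a step suggested by the coagulation-fragmentation duality of \citet{P99}. For integer $r$ one can also sample exactly by breaking a $\PD(\alpha,\theta)$ stick until its $r$ largest pieces are known.
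\end{remark}

\section{Dependence of the Residual Fractions}\label{s3}

Write $\|\mu-\nu\|=\sup_{\mathcal A}|\mu(\mathcal A)-\nu(\mathcal A)|$. For $r>0$ and $n\in\N$ define
\[
\dB(r,n)=\|\mu_{r,n}-\nu_{s+n}\|,\qquad \dI(r,n)=\inf_\pi\|\mu_{r,n}-\pi\|,
\]
where $\pi$ ranges over all product probability measures on $[0,1]^\N$. The first is the distance of $(U_i)_{i>n}$ from independent Beta$(\theta+(r+i)\alpha,1-\alpha)$ variables. The second is its distance from independence of any kind. Both are nonincreasing in $n$.

Henceforth put $N=s+n$, $\mu=\mu_{r,n}$, $\nu=\nu_N$ and $\nu^\lambda=\nu_N^\lambda$. The variables $G$, $U$, $M$, $Z$ are now those of Proposition \ref{pQ}(iii) with $a=N$, taken independent of $\tau_n$. Let
\[
F(\lambda)=(1+\chi(\lambda))^{-N},\qquad H(\lambda)=N\chi(\lambda).
\]
Since $\|\nu^\lambda-\nu\|\le1-F(\lambda)$, \eqref{mix} gives
\begin{equation}\label{upper}
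\dI(r,n)\le\dB(r,n)\le\eps(r,n):=1-\EE\big(1+\chi(\tau_n)\big)^{-N}.
\end{equation}

Define $\lambda_*$ by $\psi(\lambda_*)=N/s$. As $r\to\infty$, the bound $\chi(\lambda)\le\lambda^{-\alpha}/\kappa$ gives $\tau_0=O_P(r^{-1/\alpha})$, so $\psi(\tau_0)=1+O_P(1/r)$. Then \eqref{tau} yields, uniformly in $n$,
\begin{equation}\label{conc}
\frac{\psi(\tau_n)}{\psi(\lambda_*)}=\psi(\tau_0)\frac{(\Gamma_s+\Gamma_n)/N}{\Gamma_s/s}
=1-\frac{\Gamma_s-s}{s}+O_P\big(N^{-1/2}+r^{-1}\big).
\end{equation}
Limits below are taken along sequences of pairs $(r,n)$. The letters $c,C$ denote positive constants which do not vary along the sequence. Three propositions lead up to Theorem \ref{main}.

\subsection{The Distance from the Beta Product}

\begin{proposition}\label{pratio}
Fix $r_0>0$. If $r+n\to\infty$ with $r\ge r_0$, then $\dB(r,n)/\eps(r,n)\to1$.
\end{proposition}

\proofof{Proposition \ref{pratio}}
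Define $\ell$ by $H(\ell)=1$. By \eqref{asy}, $\ell\sim\log N$ and $F(\ell+w)\to\exp(-e^{-w})$ for $w\in\R$. As $G/(N\alpha)=1+O_P(N^{-1/2})$, we have
\begin{equation}\label{MZ}
N\alpha M-Z\to0\quad\text{in probability}.
\end{equation}
So the event $\mathcal E_w=\{N\alpha M>\ell+w\}$ satisfies $\nu(\mathcal E_w)\to1-\exp(-e^{-w})$.

The density of $\log G$ is log-concave, hence so is its distribution function $K$. For $\lambda<\lambda'$, the density $\rmd\nu^{\lambda'}/\rmd\nu^\lambda$ is proportional to $K(\log\lambda'-\log M)/K(\log\lambda-\log M)$, which is therefore nondecreasing in $M$. Consequently
\begin{equation}\label{mono}
\nu^\lambda(\mathcal E_w)\le\nu^{\lambda'}(\mathcal E_w)\le\nu(\mathcal E_w),\qquad\lambda<\lambda'.
\end{equation}
By passing to subsequences, assume that $\lambda_*-\ell\to x\in[-\infty,\infty]$.

\emph{Case $x<\infty$.} Here $N/s=\psi(\lambda_*)=O(\ell^\alpha)$, so $r\ge cN/\ell^\alpha$. Since $\psi'\ge c\ell^{\alpha-1}$ on $[0,2\ell]$, \eqref{conc} gives $\tau_n-\lambda_*\to0$ in probability. Thus $\eps\to1-\exp(-e^{-x})>0$. For $x<w'<w$, \eqref{mono} gives
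\[
\mu(\mathcal E_w)\le\PP(\tau_n>\ell+w')+\frac{\PP(\mathcal E_w,\ Z<\ell+w')}{F(\ell+w')},
\]
which tends to 0 by \eqref{MZ}. Hence $\liminf\dB\ge1-\exp(-e^{-w})$. Let $w\downarrow x$ and use \eqref{upper}.

\emph{Case $x=\infty$.} Fix $w$, put $z=\ell+w$, and take $\lambda\ge z+1$. On $\{Z\ge\lambda\}\setminus\mathcal E_w$ we have $G\ge N\alpha\lambda/z$. Apply the Chernoff bound $\PP(G\ge N\alpha(1+y))\le\exp(-N\alpha y\min(y,1)/4)$ with $y=(\lambda-z)/z$. As $\min(y,1)\ge1/z$ and $\lambda-z\ge\lambda/(z+1)$, for large $N$ we get
\[
\PP\big(\{Z\ge\lambda\}\setminus\mathcal E_w\big)\le\exp\Big(-\frac{N\alpha\lambda}{4z^2(z+1)}\Big)\le e^{-3\lambda}.
\]
Also $1-F(\lambda)\ge\chi(\lambda)/(1+\chi(\lambda))\ge e^{-2\lambda}$. So $\PP(\mathcal E_w\mid Z\ge\lambda)\ge1-e^{-z}$, and
\begin{align*}
\nu(\mathcal E_w)-\nu^\lambda(\mathcal E_w)&=(1-F(\lambda))\big(\PP(\mathcal E_w\mid Z\ge\lambda)-\nu^\lambda(\mathcal E_w)\big)\\
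&\ge(1-F(\lambda))\big(1-e^{-z}-\nu(\mathcal E_w)\big).
\end{align*}
For $\lambda<z+1$ the left side is nonnegative, by \eqref{mono}. Averaging over $\tau_n$,
\begin{equation}\label{low}
\dB\ge\big(\exp(-e^{-w})-o(1)\big)\big(\eps-\PP(\tau_n<z+1)\big).
\end{equation}

It remains to show that $\PP(\tau_n<z+1)=o(\eps)$. Put $b_j=1/\psi(z+j)$, $j=1,2,3$. By \eqref{asy}, $b_1-b_2$ and $b_2-b_3$ are at least $c\ell^{-1-\alpha}$, and $b_2/b_3\ge1+c/\ell$. Eventually $s/N\le b_3$, because $x=\infty$. The density $f$ of $B=B_{s,n}$ then satisfies, for $b_2\le y<1$,
\[
(\log f)'(y)=\frac{s-1-(N-2)y}{y(1-y)}\le-cN\ell^{-1-\alpha}.
\]
Hence $f(y+b_1-b_2)\le e^{-\sqrt N}f(y)$ for $y\ge b_2$ and large $N$. Using \eqref{tau},
\[
\PP(\tau_n<z+1)\le\PP(B>b_1)\le e^{-\sqrt N}\,\PP(B>b_2).
\]
On the other hand,
\[
\eps\ge(1-F(z+3))\,\PP(\tau_n<z+3)\ge c\,\PP(B>b_2)\,\PP\big(\psi(\tau_0)\le b_2/b_3\big).
\]
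The last factor is 1 if $\theta=0$. If $\theta>0$ it is at least
\[
\PP(\tau_0\le c/\ell)\ge\PP\big(\Gamma_{r_0}\ge C\ell^\alpha\Gamma_{\theta/\alpha}\big)\ge c\ell^{-\theta}.
\]
Thus $\PP(\tau_n<z+1)\le C\ell^\theta e^{-\sqrt N}\eps$. Now \eqref{low} gives $\liminf\dB/\eps\ge\exp(-e^{-w})$, and we let $w\to\infty$. \halmos

\subsection{The Rate for Fixed $r$}

Let $I(x)=1/(\kappa x^\alpha)$. The function $x+I(x)$ is least at $x_*=(\alpha/\kappa)^{1/(1+\alpha)}$, where it equals
\begin{equation}\label{calpha}
c_\alpha=\frac{1+\alpha}{\alpha}\Big(\frac{\alpha}{\Gamma(1-\alpha)}\Big)^{1/(1+\alpha)}.
\end{equation}

\begin{proposition}\label{pfixed}
Fix $r>0$ and put $m=n^{1/(1+\alpha)}$. As $n\to\infty$,
\[
\limsup m^{-1}\log\eps(r,n)\le-c_\alpha\le\liminf m^{-1}\log\dI(r,n).
\]
\end{proposition}

\proofof{Proposition \ref{pfixed}}
For $x>0$ we have $n/\psi(xm)\sim I(x)m$. Also $\PP(B_{s,n}>y)\le Cn^s(1-y)^{n-1}$ for $0<y<1$. So \eqref{tau} and \eqref{asy} give
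\begin{equation}\label{LD}
\PP(\tau_n<xm)\le e^{-I(x)m+o(m)},\qquad 1-F(xm)=e^{-xm+o(m)}.
\end{equation}
For $0<x_0<\dots<x_k$,
\[
\eps\le\PP(\tau_n<x_0m)+\sum_{j=1}^k\PP(\tau_n<x_jm)\big(1-F(x_{j-1}m)\big)+1-F(x_km).
\]
Taking $x_0$ small, $x_k$ large and the mesh fine proves the first inequality.

For the second we bound from below a determinant which vanishes under every product law. Fix $0<\eta<x_*/2$ with $I(\eta)>2c_\alpha$, and write $e_n$ for any quantity that is $O(e^{-2c_\alpha m})$. Define the nonincreasing function
\[
h(z)=\EE\Big(\frac{\one_{\{Gz<\tau_n,\ \tau_n\ge\eta m\}}}{F(\tau_n)}\Big),\qquad z\ge0 .
\]
By \eqref{mix} and \eqref{LD}, $\mu(\mathcal A)=\int_{\mathcal A}h(M)\rmd\nu+e_n$ uniformly in $\mathcal A$. Put $z_0=\sqrt m/n$. For large $n$ we have $F(\eta m)\ge1/2$ and $1/2\le h(0)\le2$, and
\begin{equation}\label{flat}
h(0)-h(z_0)\le2\PP(G\ge\eta n\sqrt m)\le2^{1+N\alpha}e^{-\eta n\sqrt m/2}=e_n .
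\end{equation}

Let $W=1-U_1$ and $M'=M(U_2,U_3,\dots)$, so that $M=\max(W,(1-W)M')$. Consider
\[
\mathcal A_1=\{W\le1/n\},\quad\mathcal A_2=\{2/n\le W\le3/n\},\quad\mathcal C_1=\{M'\le z_0\},\quad\mathcal C_2=\{M'>z_0\}.
\]
Under $\nu$, $nW$ converges in law to $\Gamma_{1-\alpha}/\alpha$, so $\nu(\mathcal A_i)\ge c$. By \eqref{MZ} with $N+1$ for $N$, $nM'=O_P(\log n)$, so $\nu(\mathcal C_1)\to1$. Put $p_{ij}=\mu(\mathcal A_i\cap\mathcal C_j)$. Under any product law $W$ and $M'$ are independent, and therefore
\begin{equation}\label{det}
p_{11}p_{22}-p_{21}p_{12}\le4\dI .
\end{equation}

Take $n$ large. On $\mathcal A_i\cap\mathcal C_1$ we have $M\le z_0$, so $p_{i1}=h(0)\nu(\mathcal A_i)\nu(\mathcal C_1)+e_n$ by \eqref{flat}. On $\mathcal A_1\cap\mathcal C_2$ we have $M\ge(1-1/n)M'$, and on $\mathcal A_2\cap\mathcal C_2$ we have $M\le(1-2/n)M'$. Thus the left side of \eqref{det} is at least
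\[
c\,\EE\Big(h\big((1-\tfrac2n)M'\big)-h\big((1-\tfrac1n)M'\big);\ \mathcal C_2\Big)+e_n .
\]
By \eqref{flat}, dropping the restriction to $\mathcal C_2$ changes this only by $e_n$. With $Y=GM'$, and since $F\le1$, we obtain
\begin{equation}\label{window}
\dI\ge c\,\PP\Big((1-\tfrac2n)Y<\tau_n\le(1-\tfrac1n)Y,\ \tau_n\ge\eta m\Big)+e_n .
\end{equation}

Fix $0<\zeta<x_*/4$. The variable $Y$ is independent of $\tau_n$. By \eqref{FZ} it is distributed as $B_{N\alpha,\alpha}Z'$, where $Z'$ is independent of the beta factor and has distribution function $(1+\chi)^{-N-1}$. The beta factor tends to 1 in probability, so
\[
\PP(|Y/m-x_*|\le\zeta)\ge\tfrac12\PP(x_*\le Z'/m\le x_*+\zeta)=e^{-x_*m+o(m)}.
\]
The event $\psi(\tau_0)\le1+\zeta$ has a positive probability not depending on $n$. Condition on values of $Y$ and $\tau_0$ in these two events. By \eqref{tau} and \eqref{asy}, the event in \eqref{window} then says that $B_{s,n}$ lies in a certain interval. This interval has length at least $cm^{-\alpha}/n$ and is contained in $[1/n,\,(1+2\zeta)I(x_*-\zeta)m/n]$. On that range the density of $B_{s,n}$ is at least $\exp\{-(1+2\zeta)I(x_*-\zeta)m+o(m)\}$. So the probability in \eqref{window} is at least
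\[
\exp\big\{-\big(x_*+(1+2\zeta)I(x_*-\zeta)\big)m+o(m)\big\}.
\]
For small $\zeta$ this dominates $e_n$. Let $\zeta\downarrow0$. \halmos

\subsection{Large $r$ and the Two Cutoffs}

For large $r$ the natural measure of the depth of sampling is
\begin{equation}\label{Ldef}
L=L(r,n)=\Big(\frac{r+n}{\kappa r}\Big)^{1/\alpha}.
\end{equation}
We first show that, when $L$ is near $\frac12\log r$, the relevant components of the mixture \eqref{mix} are close to product laws. Some care is needed, since the conditioning event $\{Z<\lambda\}$ then has probability tending to 0. For $k\in\N$ put
\[
W_k=1-U_k,\quad a_k=(N+k)\alpha,\quad t_k=(1+k/N)^{1/\alpha},\quad\rho_k=a_k/t_k,\quad X_k=\rho_kW_k .
\]
Under $\nu$, $\sum\EE X_k<\infty$, so $X_k\to0$ a.s. Let $Y_0$ and $Y_1$ be the maxima of $X_k$ over even and odd $k$, respectively. Let $\pi^\lambda$ be $\nu$ conditioned on $\{\max_kX_k<\lambda\}$. This is a product law.

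\begin{proposition}\label{pprod}
Suppose that $r\to\infty$ and $L-\frac12\log r$ stays bounded.

{\rm (i)} Uniformly in $|\lambda-L|\le2$, we have $-\log\nu(Y_i<\lambda)=\frac12H(\lambda)+o(1)$ for $i=0,1$.

{\rm (ii)} Uniformly in $|\lambda-L|\le1$, we have $\|\nu^\lambda-\pi^\lambda\|\to0$.
\end{proposition}

\proofof{Proposition \ref{pprod}}
By \eqref{Ldef} and \eqref{asy}, for $|\lambda-L|\le2$,
\begin{equation}\label{orders}
N\sim\kappa rL^\alpha,\qquad e^{-\lambda}\asymp r^{-1/2},\qquad H(\lambda)\asymp-H'(\lambda)\asymp\sqrt r/L .
\end{equation}
Since $t_k\ge1+k/N$, every nonincreasing $g\ge0$ on $[1,\infty)$ satisfies
\begin{equation}\label{sumint}
\sum_{k\ge1}g(\lambda t_k)\le\frac N\lambda\int_\lambda^\infty g(z)\,\rmd z .
\end{equation}
Uniformly in $k$ and $z\ge1$, the density of $a_kW_k$ is
\begin{equation}\label{bg}
\frac{\Gamma(a_k+1-\alpha)}{\Gamma(a_k)a_k^{1-\alpha}}\,\frac{z^{-\alpha}}{\kappa}\Big(1-\frac z{a_k}\Big)_+^{a_k-1}
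=\frac{z^{-\alpha}e^{-z}}{\kappa}+O\big(N^{-1}e^{-z/3}\big).
\end{equation}
Indeed, the first factor is $1+O(1/a_k)$, and $(1-z/a_k)_+^{a_k-1}\le e^{-z/2}$. For $z\le a_k/2$ the logarithm of this power is $-z+O(z^2/a_k)$, while for $z>a_k/2$ we have $e^{-z/2}\le e^{-a_k/12}e^{-z/3}$.

(i) Put $p_k=\nu(X_k\ge\lambda)$ and $q_k=\PP(\Gamma_{1-\alpha}\ge\lambda t_k)$. By \eqref{bg} and \eqref{sumint}, $\sum|p_k-q_k|=O(e^{-\lambda/3})$. The $q_k$ decrease and are $O(e^{-\lambda})$. So their sums over even and over odd $k$ are each within $O(e^{-\lambda})$ of half of
\[
\int_0^\infty\PP\big(\Gamma_{1-\alpha}\ge\lambda(1+v/N)^{1/\alpha}\big)\rmd v
=\frac N\kappa\int_\lambda^\infty(\lambda^{-\alpha}-z^{-\alpha})e^{-z}\rmd z=H(\lambda),
\]
where the last step is an integration by parts. Moreover $\max p_k=O(r^{-1/2})$, so $\sum p_k^2=O(1/L)$ by \eqref{orders}. Summing $-\log(1-p_k)$ gives (i).

(ii) Let $\mathcal A=\{Z<\lambda\}$ and $\mathcal B=\{\max X_k<\lambda\}$, regarded as events for $(G,U)$. The laws conditioned on them are at distance $1-\PP(\mathcal A\cap\mathcal B)/\max(\PP(\mathcal A),\PP(\mathcal B))$. We have $-\log\PP(\mathcal A)=H(\lambda)+O(H(\lambda)^2/N)=H(\lambda)+o(1)$, so $\PP(\mathcal A)/\PP(\mathcal B)\to1$ by (i). It therefore suffices to prove that $\PP(\mathcal A\mid\mathcal B)\to1$.

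Put $R_k=G\prod_{j<k}U_j$, so that $Z=\max_k(R_k/\rho_k)X_k$. Without conditioning, $R_k/\EE R_k$ is a martingale. Uniformly in $k$,
\begin{align*}
\EE R_k&=N\alpha\prod_{j<k}\frac{a_j}{a_j+1-\alpha}=\rho_k\big(1+O(1/N)\big),\\
\frac{\EE R_k^2}{(\EE R_k)^2}&=\Big(1+\frac1{N\alpha}\Big)\prod_{j<k}\Big(1+\frac{1-\alpha}{a_j(a_j+2-\alpha)}\Big)=1+O(1/N).
\end{align*}
Doob's inequality gives $\sup_k|R_k/\rho_k-1|=O_P(N^{-1/2})$.

To realise the law given $\mathcal B$, replace each $U_j$ for which $X_j\ge\lambda$ by an independent draw conditioned on $X_j<\lambda$. Put $\Sigma=\sum_jW_j\one_{\{X_j\ge\lambda\}}$. If $\Sigma<1$, the replacement multiplies each $R_k$ by at most $1/(1-\Sigma)$. By \eqref{orders}--\eqref{bg},
\[
\EE\Sigma\le\frac CN\sum_j\Big((\lambda t_j)^{1-\alpha}e^{-\lambda t_j}+\frac{e^{-\lambda t_j/4}}N\Big)
=O\Big(\lambda^{-\alpha}e^{-\lambda}+\frac1N\Big)=O(N^{-1/2}).
\]
Take $\eta=(Nr)^{-1/4}$. As $N/r\to\infty$, we have $\eta\sqrt N\to\infty$ and $\eta\sqrt r\to0$. The first relation gives $\PP(\sup_kR_k/\rho_k\le1+\eta\mid\mathcal B)\to1$. The second, with (i) and \eqref{orders}, gives
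\[
-\log\PP\Big(\max_kX_k<\frac\lambda{1+\eta}\,\Big|\,\mathcal B\Big)=H\Big(\frac\lambda{1+\eta}\Big)-H(\lambda)+o(1)=O(\eta\sqrt r)+o(1)\to0 .
\]
These two events together imply $Z<\lambda$. All the estimates are uniform in $\lambda$. \halmos

We come to the main theorem.

\begin{theorem}\label{main}
Fix $0<\alpha<1$ and $\theta\ge0$, and let $\eps$, $c_\alpha$ and $L$ be as in \eqref{upper}, \eqref{calpha} and \eqref{Ldef}. The residual fractions of $\PD^{(r)}_{\alpha,\theta}$ have the following properties.

{\rm (i)} For all $r>0$ and $n\in\N$, $\dB(r,n)\le\eps(r,n)$. The ratio of the two sides tends to $1$ whenever $r+n\to\infty$ with $r$ bounded away from $0$.

{\rm (ii)} For each fixed $r>0$,
\[
\lim_{n\to\infty}\frac{\log\dB(r,n)}{n^{1/(1+\alpha)}}=\lim_{n\to\infty}\frac{\log\dI(r,n)}{n^{1/(1+\alpha)}}=-c_\alpha .
\]
In particular, there is no $n$ for which the fractions after the $n$th are independent.

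{\rm (iii)} If $r\to\infty$ and $L-\log r+\log\log r\to x\in[-\infty,\infty]$, then
\[
\dB(r,n)\to1-\exp(-\alpha e^{-x}).
\]

{\rm (iv)} Suppose $r\to\infty$ and $L-\frac12\log r\to x\in[-\infty,\infty]$. If $x=-\infty$ then $\dI(r,n)\to1$. If $x=\infty$ then $\dI(r,n)\to0$. If $x$ is finite, then
\[
0<\liminf\dI(r,n)\le\limsup\dI(r,n)<1 .
\]
\end{theorem}

\proofof{Theorem \ref{main}}
Parts (i) and (ii) follow from \eqref{upper}, Propositions \ref{pratio} and \ref{pfixed}, and the monotonicity of $\dI$ in $n$.

In (iii) and (iv), suppose first that $x$ is finite. Then $L\asymp\log r$ and $N/r\to\infty$. From
\[
\kappa\lambda_*^\alpha(1+\chi(\lambda_*))=N/s=\kappa L^\alpha(1+O(1/r))
\]
we get $\lambda_*-L\to0$. Since $\psi'(\lambda)/\psi(\lambda)\sim\alpha/\lambda$, \eqref{conc} and the central limit theorem give
\begin{equation}\label{clt}
\alpha\sqrt r\,(\lambda_*-\tau_n)/L\Rightarrow\mathcal N,
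\end{equation}
with $\mathcal N$ standard normal. In particular $\tau_n-L\to0$ in probability. By \eqref{asy}, whenever $\lambda=L+o(1)$,
\begin{equation}\label{HL}
H(\lambda)\sim-H'(\lambda)\sim\alpha re^{-L}/L .
\end{equation}

In (iii), the right side of \eqref{HL} tends to $\alpha e^{-x}$. So $\eps\to1-\exp(-\alpha e^{-x})$, and (i) applies.

In (iv), \eqref{clt} and \eqref{HL} give
\begin{equation}\label{shift}
H(\tau_n)-H(\lambda_*)\Rightarrow e^{-x}\mathcal N .
\end{equation}
By \eqref{mix} and Proposition \ref{pprod}(ii), $\|\mu-\EE\pi^{\tau_n}\|\to0$. The laws $\pi^\lambda$ arise by conditioning $\nu$ on nested events, so Proposition \ref{pprod}(i) gives
\[
\|\pi^\lambda-\pi^{\lambda_*}\|=1-\exp\big(-|H(\lambda)-H(\lambda_*)|\big)+o(1),
\]
uniformly in $|\lambda-L|\le1$. As $\pi^{\lambda_*}$ is a product law,
\begin{equation}\label{Iup}
\limsup\dI\le1-\EE\exp(-e^{-x}|\mathcal N|).
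\end{equation}
This bound is less than 1, and tends to 0 as $x\to\infty$.

For lower bounds put $S_i=H(Y_i)-H(\lambda_*)$, $i=0,1$. These depend on disjoint sets of coordinates, so they are independent under every product law. For fixed $z\ge0$, the solution $\lambda'$ of $H(\lambda')=H(\lambda)+2z$ is $\lambda-o(1)$, by \eqref{orders}. So Proposition \ref{pprod}(i) gives
\[
\pi^\lambda\big(H(Y_i)-H(\lambda)>2z\big)=\frac{\nu(Y_i<\lambda')}{\nu(Y_i<\lambda)}\to e^{-z},
\]
uniformly in $|\lambda-L|\le1$. With \eqref{shift}, this shows that under $\mu$
\begin{equation}\label{pair}
(S_0,S_1)\Rightarrow\big(e^{-x}\mathcal N+2\mathbf e_0,\ e^{-x}\mathcal N+2\mathbf e_1\big),
\end{equation}
where $\mathbf e_0,\mathbf e_1$ are standard exponentials, independent of each other and of $\mathcal N$. The limit has a density, and its coordinates have covariance $e^{-2x}>0$. Hence, for some $z_0,z_1$, the quantity
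\[
\big|\mu(S_0\le z_0,\,S_1\le z_1)-\mu(S_0\le z_0)\,\mu(S_1\le z_1)\big|
\]
has a positive limit. It is at most $3\dI$, so $\liminf\dI>0$.

Next divide $\R$ into $k$ intervals $\mathcal I_j$, each of probability $1/k$ for $e^{-x}\mathcal N$. Put $p_j=\mu(S_0\in\mathcal I_j,\,S_1\in\mathcal I_j)$. For a product law $\pi$, let $u_j=\pi(S_0\in\mathcal I_j)$ and $v_j=\pi(S_1\in\mathcal I_j)$. Since $\min(p_j,u_jv_j)\le\sqrt{p_ju_jv_j}$ and $\sum\sqrt{u_jv_j}\le1$,
\[
\|\mu-\pi\|\ge\sum_j\big(p_j-\min(p_j,u_jv_j)\big)\ge\sum_jp_j-\max_j\sqrt{p_j}.
\]
By \eqref{pair} each $p_j$ has a limit, and that limit tends to $1/k$ as $x\to-\infty$. As $k$ is arbitrary, $\liminf\dI$ is bounded below by a function of $x$ which tends to 1 as $x\to-\infty$.

Finally, consecutive values of $L(r,\cdot)$ differ by $o(1)$ while $L=O(\log r)$. So in both (iii) and (iv) every finite $x$ is attained by some choice $n=n(r)$. Both distances are nonincreasing in $n$, and the cases $x=\pm\infty$ follow by comparison with finite $x$. \halmos

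\begin{remark}
(i) For $\PD_\alpha^{(r)}$ the equivalent in Theorem \ref{main}(i) is a single integral:
\[
\eps(r,n)=\frac{\Gamma(r+n)}{\Gamma(r)\Gamma(n)}\int_0^\infty\Big(1-\Big(\frac{\kappa\lambda^\alpha}{\psi(\lambda)}\Big)^{r+n}\Big)\frac{(\psi(\lambda)-1)^{n-1}\psi'(\lambda)}{\psi(\lambda)^{r+n}}\,\rmd\lambda .
\]

(ii) Theorem 2.1(ii) of IM (2016) is displayed as an equality in distribution in which the fractions on the right are independent Beta$(i\alpha,1-\alpha)$. It has to be read as shorthand for the weighted density in their Proposition 2.4(iii), since the fractions are dependent, as those authors note. Formula \eqref{mix} is an identity in law which can take its place.
\end{remark}

\section{Discussion and Applications}\label{dis}

Take $r$ large and $n\sim\gamma\,\Gamma(1-\alpha)\,r(\log r)^\alpha$, with $\gamma>0$ fixed. Then $L\sim\gamma^{1/\alpha}\log r$, and Theorem \ref{main} gives three regimes:
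\begin{center}
\begin{tabular}{c|ccc}
 & $\gamma<2^{-\alpha}$ & $2^{-\alpha}<\gamma<1$ & $\gamma>1$\\\hline
$\lim\dI$ & 1 & 0 & 0\\
$\lim\dB$ & 1 & 1 & 0
\end{tabular}
\end{center}
The proofs explain the gap. Trimming places a random ceiling $\tau_n$ on the rescaled picks. The ceiling excludes about $H(\tau_n)$ picks which the beta product would allow, and $\dB$ is small when this number is small. Dependence requires more: the fluctuations of the ceiling must be detectable. These change $H(\tau_n)$ by an amount of order $\sqrt r\,e^{-L}$, which is already small when $L$ is well past $\frac12\log r$.

In a species sampling model, $\mu_{r,n}$ describes the relative abundances of the species still unseen after $n$ have been discovered. The bound \eqref{upper} controls, for every $r$ and $n$, the error made in modelling them by $\PD(\alpha,\theta+(r+n)\alpha)$. When that error is too large, Theorem \ref{stick}(iii) provides exact samples.

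We have not treated $\alpha=0$ or $-\alpha<\theta<0$. Nor have we identified a limit for $\dI$ inside its critical window.

\section{Appendix: \eqref{joint} Contains the Density Formula of IM (2016)}

To check the constants, take $\theta=0$. By \eqref{joint}, the density of $T$ under $\PP_{a,0}$ is
\begin{equation}\label{ga}
g_a(t)=\frac{t^{a\alpha-1}}{\kappa^a\Gamma(a\alpha)}\,\nu_a(tM<1).
\end{equation}
Put $\bar v_i=1-v_1-\dots-v_i$, $\bar v_0=1$, and $r^{(n)}=r(r+1)\cdots(r+n-1)$. Under $\nu_r$, the vector $(\tilde V_1,\dots,\tilde V_n)$ has density
\[
\frac{r^{(n)}\alpha^n\,\Gamma(r\alpha)}{\kappa^n\,\Gamma((r+n)\alpha)}\ \bar v_n^{(r+n)\alpha-1}\prod_{i=1}^n\frac{v_i^{-\alpha}}{\bar v_{i-1}} .
\]
Given this vector, the event $tM<1$ has probability $\nu_{r+n}(t\bar v_nM<1)\prod_i\one_{\{v_i<1/t\}}$. Insert these expressions in \eqref{joint} and use \eqref{ga} with $a=r+n$. The joint density of $(\tilde V_1,\dots,\tilde V_n,T)$ becomes
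\[
r^{(n)}\alpha^n\,t^{-n\alpha}g_{r+n}(t\bar v_n)\prod_{i=1}^n\frac{v_i^{-\alpha}}{\bar v_{i-1}}\one_{\{v_i<1/t\}},
\]
in agreement with Theorem 2.1(i) of IM (2016).

\begin{thebibliography}{99}

\bibitem[Chegini \& Zarepour(2023)]{CZ23}
Chegini, S. \& Zarepour, M. (2023). Random discrete probability measures based on negative binomial process. arXiv:2307.00176.

\bibitem[Dassios, Lim \& Qu(2020)]{DLQ20}
Dassios, A., Lim, J. W. \& Qu, Y. (2020). Exact simulation of a truncated L\'evy subordinator. \emph{ACM Trans. Model. Comput. Simul.} 30(3).

\bibitem[Dassios \& Zhang(2021)]{DZ21}
Dassios, A. \& Zhang, J. (2021). Exact simulation of two-parameter Poisson-Dirichlet random variables. \emph{Electron. J. Probab.} 26, no.\ 5, 1--20.

\bibitem[Gregoire(1984)]{G84}
Gregoire, G. (1984). Negative binomial distributions for point processes. \emph{Stochastic Process. Appl.} 16, 179--188.

\bibitem[Ipsen \& Maller(2016)]{IM16}
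Ipsen, Y. F. \& Maller, R. A. (2016). Generalised Poisson-Dirichlet distributions and the negative binomial point process. arXiv:1611.09980.

\bibitem[Ipsen \& Maller(2017)]{IM17}
Ipsen, Y. F. \& Maller, R. A. (2017). Negative binomial construction of random discrete distributions on the infinite simplex. \emph{Theory Stoch. Process.} 22(38), no.\ 2, 34--46.

\bibitem[Ipsen, Maller \& Shemehsavar(2020)]{IMS20}
Ipsen, Y. F., Maller, R. A. \& Shemehsavar, S. (2020). Limiting distributions of generalised Poisson-Dirichlet distributions based on negative binomial processes. \emph{J. Theoret. Probab.} 33, 1974--2000.

\bibitem[James(2019)]{J19}
James, L. F. (2019). Stick-breaking Pitman-Yor processes given the species sampling size. arXiv:1908.07186.

\bibitem[Kingman(1975)]{K75}
Kingman, J. F. C. (1975). Random discrete distributions. \emph{J. Roy. Statist. Soc. Ser. B} 37, 1--22.

\bibitem[Perman, Pitman \& Yor(1992)]{PPY}
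Perman, M., Pitman, J. \& Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. \emph{Probab. Theory Related Fields} 92, 21--39.

\bibitem[Pitman(1996)]{P96}
Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. \emph{Adv. in Appl. Probab.} 28, 525--539.

\bibitem[Pitman(1999)]{P99}
Pitman, J. (1999). Coalescents with multiple collisions. \emph{Ann. Probab.} 27, 1870--1902.

\bibitem[Pitman \& Yor(1997)]{PY}
Pitman, J. \& Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25, 855--900.

\bibitem[Varghese, Graham \& Starr(2026)]{VGS26}
Varghese, G., Graham, K. \& Starr, S. (2026). Two-type thinning with alternative leader rate for random partition structures. arXiv:2611.34173.

\end{thebibliography}
\end{document}
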